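# On the equations that the Jarratt method solves in one step

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which equations the inverse-free Jarratt method solves in one step from every point near a regular solution. For analytic operators in Banach spaces, the second and third derivatives at the solution can be prescribed freely, and they determine exactly one such operator after normalization. On the real line, a $C^1$ function solved in one step is analytic on each side of the solution if it is twice differentiable at that one point. A Lipschitz derivative is not enough: we construct an infinite-dimensional family of oscillating examples and give complete invariants for that class. We also obtain a necessary and sufficient condition for order four when the second derivative is center-Lipschitz at the solution.

**MSC:** 65H10; 65J15; 47J25; 34K40

**Keywords:** Jarratt method; Banach space; iteration function; inverse problem; pantograph equation; order of convergence

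## 1 Introduction

This study concerns the behavior of an iterative method near a solution $x^*$ of
$$F(x)=0. \tag{1.1}$$
Here $F$ is a continuously Fréchet-differentiable operator from an open subset of a real Banach space $\mathcal X$ into a Banach space $\mathcal Y$, and $F'(x^*)$ has a bounded inverse.

The classical one-point methods have model equations which they solve in one step. These are given by affine functions for Newton's method, Möbius functions for Halley's, and functions with a quadratic inverse for Chebyshev's (see [1], and [16] for a method designed in this way). More generally, one can ask which maps are iteration functions of a given method. This has been studied for Newton's method [7, 8], König's methods [9] and Schröder's methods [13]. We know of no such result for a multipoint method.

We consider the inverse-free form (JM) of Jarratt's method [2, 14]. It is $x_{n+1}=J_F(x_n)$, where
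$$
\begin{aligned}
&d=-F'(x)^{-1}F(x),\qquad z=x+\tfrac23d,\qquad A=\tfrac32\bigl(I-F'(x)^{-1}F'(z)\bigr),\\
&J_F(x)=x+\bigl(I+\tfrac12A+\tfrac12A^2\bigr)d .
\end{aligned}\tag{1.2}
$$
Argyros, Cho and Khattri [3] give fourth-order error bounds for (JM) when $F'''$ is Lipschitz. Other analyses of Jarratt-type methods weaken the hypotheses needed for convergence [4, 5, 12], or derive the order from conditions on three derivatives [6]. As far as we know, the published conditions for order four are only sufficient.

Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$, we assume throughout that $F(0)=0$ and $F'(0)=I$. We say that $F$ has *order* $p$ if $J_F(x)=O(\|x\|^p)$, and that $F$ is *exact* if $J_F=0$ near $0$.

**Which operators are exact?** For a one-point method this is a differential equation. For (JM) it is a functional-differential equation, in which the second argument $z\approx x/3$ depends on the unknown. Section 2 solves it for analytic operators, with an arbitrary analytic right-hand side of order four. Section 3 treats functions of low smoothness on the line. There the node $2/3$ has a special effect: all nonreal characteristic exponents lie on the line $\operatorname{Re}s=2$, which is the exponent of a Lipschitz derivative. As a result, twice differentiability at the solution forces analyticity (Theorem 3.6), while the Lipschitz condition of Kantorovich's theorem does not (Theorem 3.7). The same analysis gives the criterion for order four in Banach spaces (Theorem 3.8).

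## 2 Analytic operators that are exact for (JM)

The linearization of $F\mapsto J_F$ at the identity is
$$Lu(x)=\tfrac14u'(x)x+\tfrac34u'(x/3)x-u(x). \tag{2.1}$$
If $u$ is positively homogeneous of degree $s$, then $Lu=\chi(s)u$, where
$$\chi(s)=\frac s4\bigl(1+3^{2-s}\bigr)-1. \tag{2.2}$$
We have $\chi(1)=\chi(2)=\chi(3)=0$, and $\chi(n)\ge n/36$ for integers $n\ge4$.

**Lemma 2.1** *Let $F$ be twice differentiable near $0$, with*
$$\|F''(x)-F''(0)\|\le N\|x\|. \tag{2.3}$$
*Put $r(x)=F(x)-x-\frac12F''(0)(x,x)$. Then $J_F(x)=Lr(x)+O(\|x\|^4)$.*

*Proof* Let $F_0=F-r$, and mark its quantities (1.2) with the index $0$. With $Q=\frac12F_0'(x)^{-1}F''(0)$ we have $A_0=-2Q(d_0,\cdot)$. The step for $F_0$ is therefore
$$e=d_0-Q(d_0,d_0)+2Q(d_0,Q(d_0,d_0)).$$
Hence $F_0'(x)^{-1}F_0(x+e)=-d_0+e+Q(e,e)=O(\|x\|^4)$, and so $J_{F_0}(x)=O(\|x\|^4)$.

Next, $r^{(j)}(x)=O(\|x\|^{3-j})$ for $j\le2$, and $z=x/3+O(\|x\|^2)$. It follows that
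$$d-d_0=r'(x)x-r(x)+O(\|x\|^4),\qquad A-A_0=\tfrac32\bigl(r'(x)-r'(x/3)\bigr)+O(\|x\|^3).$$
Thus $J_F-J_{F_0}=(d-d_0)-\frac12(A-A_0)x+O(\|x\|^4)=Lr+O(\|x\|^4)$. □

For a power series $G=\sum G_n$ with continuous symmetric $n$-linear coefficients, put $\|G\|_\rho=\sum\|G_n\|\rho^n$. We call $G$ analytic if this is finite for some $\rho>0$. Symmetrization does not increase norms, so $\|\cdot\|_\rho$ is submultiplicative. For $u=\sum_{n\ge2}u_n$, define
$$|u|_\rho=\sum n\|u_n\|\rho^{n-1},\qquad \mathcal N(u)=J_{I+u}-Lu.$$

**Lemma 2.2** *The term of degree $n$ in $\mathcal N(u)$ depends only on $u_2,\dots,u_{n-1}$. There are absolute constants $\varepsilon_0,C_0>0$ such that $|u|_\rho\le\varepsilon_0$ implies $\|\mathcal N(u)\|_\rho\le C_0\rho|u|_\rho^2$.*

*Proof* Put $\varepsilon=|u|_\rho$, and measure errors in $\|\cdot\|_\rho$. The Neumann series gives $d=-x+u'(x)x-u+O(\rho\varepsilon^2)$. So $z=x/3+y$ with $\|y\|_\rho=O(\rho\varepsilon)$, and $\|y\|_\rho\le\rho/6$ for small $\varepsilon$. Since $(n-1)2^{2-n}\le1$,
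$$\|u'(z)-u'(x/3)\|_\rho\le\sum n\|u_n\|\Bigl[(\rho/3+\|y\|_\rho)^{n-1}-(\rho/3)^{n-1}\Bigr]\le\frac{\varepsilon\|y\|_\rho}{\rho}. \tag{2.4}$$
Hence $A=\frac32(u'(x)-u'(x/3))+O(\varepsilon^2)$ and $J_{I+u}=Lu+O(\rho\varepsilon^2)$.

Every term in the expansion of $\mathcal N(u)$ contains $j\ge2$ coefficients $u_{k_1},\dots,u_{k_j}$ and has degree $1+\sum(k_i-1)$. This proves the first assertion. □

**Theorem 2.3** *Let $P_2$, $P_3$ be continuous homogeneous polynomials on $\mathcal X$ of degrees two and three, with values in $\mathcal X$. Let $\Phi(x)=O(\|x\|^4)$ be analytic, with values in $\mathcal X$. Then there is exactly one analytic germ*
$$F(x)=x+P_2(x)+P_3(x)+O(\|x\|^4)$$
*with $J_F=\Phi$. In particular, each pair $(P_2,P_3)$ determines exactly one exact analytic operator $E$.*

*An analytic $F$ with the same $P_2,P_3$ has integer order $p\ge4$ if and only if $F-E=O(\|x\|^p)$.*

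*Proof* Write $F=I+u$ with $u_2=P_2$ and $u_3=P_3$. By Lemma 2.1 and $\chi(3)=0$, the series $J_F$ has no terms of degree below four. So $J_F=\Phi$ is equivalent to
$$\chi(n)u_n=\Phi_n-\mathcal N(u_2+\dots+u_{n-1})_n\qquad(n\ge4). \tag{2.5}$$
This determines $u$ formally.

We prove convergence by Cauchy's method of majorants. Let $\sigma_n=|u_2+\dots+u_n|_\rho$. As long as $\sigma_{n-1}\le\varepsilon_0$, Lemma 2.2 and (2.5) give
$$\sigma_n\le\sigma_3+36\rho^{-1}\|\Phi\|_\rho+36C_0\sigma_{n-1}^2 .$$
Choose $\varepsilon\le\min\{\varepsilon_0,1/(72C_0)\}$, and then $\rho$ with $\sigma_3+36\rho^{-1}\|\Phi\|_\rho\le\varepsilon/2$. By induction, $\sigma_n\le\varepsilon$ for all $n$. All the series involved then converge absolutely, so $J_F=\Phi$ near $0$.

Finally, if $F$ and $E$ first differ in degree $n$, then $J_F$ begins with the nonzero term $\chi(n)(F_n-E_n)$. □

For $\mathcal X=\mathbb R$ we write $f_{a,b}(x)=x+ax^2+bx^3+\cdots$ for the exact analytic function. Apart from $f_{0,0}$, none of these functions is polynomial, rational or entire.

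**Proposition 2.4** *If $f_{a,b}$ extends to a meromorphic function on $\mathbb C$, then $a=b=0$.*

*Proof* Let $f$ be the extension and $R=xf'/f$. Exactness reads
$$A^2+A+2=2R. \tag{2.6}$$
This identity persists off the discrete set of poles of $z(x)$.

Suppose that $f\sim c(x-x_0)^m$ at some $x_0\ne0$, with $c\ne0$ and an integer $m\neq0$. Then $z-x_0\sim(1-\frac2{3m})(x-x_0)$. So $A$ is bounded near $x_0$, while $R$ has a pole, which contradicts (2.6). Hence $f$ is entire and vanishes only at $0$.

Suppose that $f'(x_0)=0$. Then $z$ has a pole at $x_0$, and $A$ is bounded there by (2.6). So $f'(z(x))=f'(x)(1-\frac23A)\to0$ as $x\to x_0$. Thus $f'$ tends to zero at infinity, contrary to Liouville's theorem.

Therefore $A$ is entire and $R$ has no zeros. By (2.6), $A$ omits both roots of $t^2+t+2$. Picard's theorem gives $A\equiv A(0)=0$. So $R\equiv1$ and $f(x)=x$. □

## 3 Exactness and order of (JM) under low smoothness

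For a real $C^1$ function $f$ and small $x>0$, we have $0<z(x)<x$. So we may work on $[0,\delta]$, and treat the other side through $-f(-x)$. We shrink $\delta$ when needed.

**Definition 3.1** Put $\ell=\frac12\log3$. Let $\omega_1<\omega_2<\cdots$ be the positive roots of $\tan(\ell\omega)=\omega/2$, and set $\omega_0=0$, $\omega_{-k}=-\omega_k$. A *profile* is a real function
$$V(t)=\sum_{k\in\mathbb Z}v_ke^{i\omega_kt},\qquad \sum\omega_k^4|v_k|^2<\infty .$$

The function $\tan(\ell\omega)-\omega/2$ increases on each branch, so $k\pi<\ell\omega_k<(k+\frac12)\pi$ for $k\ge1$. Hence the series for $V$ and $V'$ converge uniformly.

**Lemma 3.2** *The complex zeros of $\chi$ are $1$, $3$ and $2+i\omega_k$, $k\in\mathbb Z$.*

*Proof* We have
$$\chi(2+\mu)=\tfrac12e^{-\ell\mu}(\mu\cosh\ell\mu-2\sinh\ell\mu).$$
For $\mu\ne0$, this vanishes exactly when $\sinh\mu r$ solves
$$\varphi''=\kappa\varphi\ \text{ on }[0,\ell],\qquad\varphi(0)=0,\qquad\varphi'(\ell)=2\varphi(\ell), \tag{3.1}$$
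with $\kappa=\mu^2$. This problem is self-adjoint, so $\mu^2$ is real. By concavity, $\mu=1$ is the only positive root of $\tanh\ell\mu=\mu/2$. Imaginary $\mu$ give the numbers $\omega_k$. □

Zero is not an eigenvalue of (3.1), because $2\ell\ne1$. So its eigenvalues are $\kappa_0=1$ and $\kappa_k=-\omega_k^2$ for $k\ge1$. The normalized eigenfunctions $\varphi_k$ are multiples of $\sinh r$ and $\sin\omega_kr$, and they are uniformly bounded. As for every regular self-adjoint Sturm–Liouville problem, they form an orthonormal basis of $L^2(0,\ell)$ [10, Chapter 7].

The equation $Lu=0$ is of pantograph type, for which solutions oscillating in $\log x$ are familiar [15]. We use the classical link between neutral equations and the wave equation [11]. Given $u\in C^1(0,\delta]$, put
$$v(t)=e^{2t}u(e^{-t}),\qquad h(t)=(2v-v')(t+\ell)-(2v+v')(t-\ell).$$
Then $u'(e^{-t})=e^{-t}(2v-v')(t)$, and $h(t)=4x^{-2}Lu(x)$ at $x=e^{\ell-t}$. Set
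$$W(t,r)=v(t+r)-v(t-r),\qquad W_k(t)=\int_0^\ell W(t,r)\varphi_k(r)\,dr.$$
Differentiating twice in $t$, and integrating by parts in $r$ after each differentiation, gives
$$W_k''=\kappa_kW_k-\varphi_k(\ell)h. \tag{3.2}$$
We also have
$$\frac{d}{dt}\Bigl[v(t+\ell)+v(t-\ell)-2\int_{t-\ell}^{t+\ell}v\Bigr]=-h(t). \tag{3.3}$$

**Lemma 3.3** *Let $p>2$, $p\neq3$. Suppose that $u\in C^1[0,\delta]$, $u(0)=0$, $u'(x)=o(x)$ and $|Lu(x)|\le Kx^p$. Then, for some $c$,*
$$u'(x)=3cx^2+O(x^{p-1}).$$
*If $p>3$, the remainder is at most $C_pKx^{p-1}$ on $(0,\delta]$, where $C_p$ depends only on $p$.*

*Proof* Put $\alpha=p-2$. Then $v,v',W_k\to0$ as $t\to\infty$, and $h=O(Ke^{-\alpha t})$. A nonzero sinusoid does not tend to zero, so (3.2) gives, for $k\ge1$,
$$W_k(t)=-\frac{\varphi_k(\ell)}{\omega_k}\int_t^\infty\sin\bigl(\omega_k(s-t)\bigr)h(s)\,ds. \tag{3.4}$$
For $k=0$ it gives $W_0=O(e^{-\alpha t})$ if $\alpha<1$. If $\alpha>1$, it gives
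$$W_0(t)=c'e^{-t}-\varphi_0(\ell)\int_t^\infty\sinh(s-t)h(s)\,ds .$$
The function $x^3$ has $h=0$ and $W=-2e^{-t}\sinh r$. After subtracting a multiple $cx^3$ from $u$, we may therefore assume $c'=0$. Since $\sum\omega_k^{-2}<\infty$, Parseval's identity yields $\|W(t,\cdot)\|_2=O(e^{-\alpha t})$.

Let $m(t)=\int_t^{t+\ell}v$. Then
$$m(t)-m(t-\ell)=\int_0^\ell W(t,r)\,dr=O(e^{-\alpha t}).$$
As $m\to0$, summation gives $m=O(e^{-\alpha t})$. Integrating (3.3) from $t$ to $\infty$, we get $v(t+\ell)+v(t-\ell)=O(e^{-\alpha t})$. As $v\to0$, an alternating summation gives $v=O(e^{-\alpha t})$.

The definition of $h$ now shows that $v'(t+\ell)+v'(t-\ell)=O(e^{-\alpha t})$. In the same way, $v'=O(e^{-\alpha t})$. For $\alpha>1$, every constant above is at most $C_pK$. □

The next lemma shows that exactness itself produces smoothness. The argument is similar in spirit to Oleinik's one-sided estimate for conservation laws.

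**Lemma 3.4** *Let $f\in C^1[0,\delta]$ be exact, with $f'(x)=1+O(x)$. Then, for small $\delta$,*
$$f'\text{ is locally Lipschitz on }(0,\delta],\qquad f''(x)=O(x^{-2/3})\ \text{ a.e.} \tag{3.5}$$

*Proof* Put $g=f'$ and $w=f/(xg)=1+O(x)$. Exactness means $1+\frac12A+\frac12A^2=1/w$, and $A\to0$. Hence $g(z(x))=g(x)\Theta(w(x))$, where $\Theta$ is analytic near $1$, $\Theta(1)=1$ and $\Theta'(1)=4/3$. The $C^1$ map
$$\Psi(x,y)=\Bigl(x-\frac{2f(x)}{3y},\ y\,\Theta\Bigl(\frac{f(x)}{xy}\Bigr)\Bigr)$$
thus sends $(x,g(x))$ to $(z(x),g(z(x)))$.

Represent a vector $(\Delta x,\Delta y)$ based at abscissa $x$ by $(\alpha,\beta)=(\Delta x,2x\Delta y)$. In these coordinates, the derivative of $\Psi$ at $(x,g(x))$ is $\frac13M(x)$, where
$$M(x)=M_0+O(x),\qquad M_0=\begin{pmatrix}1&1\\0&-1/3\end{pmatrix}.$$
So $\Psi$ is locally injective along the graph of $g$. Since $\Psi$ maps this graph into itself, $z$ is locally injective. Being continuous and positive with $z(0+)=0$, the function $z$ is strictly increasing.

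A *chord direction* at $x$ is a limit of unit vectors along chords of the graph from $x_1$ to $x_2$, where $x_1<x_2$ both tend to $x$. Up to positive factors, $M(x)$ maps the chord directions at $x$ onto those at $z(x)$. Each chord direction therefore satisfies $\alpha\ge0$ and $\alpha+\beta\ge-O(x)$.

For nonzero vectors with $\alpha\ge0$ and $\alpha+\beta\ge0$, the vector
$$M_0^2(\alpha,\beta)=(\alpha+\tfrac23\beta,\ \tfrac19\beta)$$
has positive first coordinate and slope in $[-\frac13,\frac16]$. By compactness, all chord directions at $z(z(x))$ have $|\beta/\alpha|\le\frac25$ when $x$ is small. This covers every sufficiently small point.

Let $\sigma(x)\le\frac25$ be the largest value of $|\beta/\alpha|$ at $x$. Then
$$\sigma(z(x))\le\frac{\sigma(x)/3+O(x)}{3/5-O(x)}\le\tfrac23\sigma(x)+Cx .$$
The iterated images of $[z(\delta),\delta]$ cover $(0,\delta]$. Since $z(x)/x\to\frac13$ and $\frac23\cdot3^{1/3}<1$, the ratio $\sigma(x)/x^{1/3}$ is bounded. So $g$ is locally Lipschitz, and $2x|g'(x)|\le\sigma(x)$ gives (3.5). □

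**Proposition 3.5** *Let $f,f_0\in C^1[0,\delta]$, where $f_0$ is exact and $f_0'$ is Lipschitz. Put $u=f-f_0$ and $U(x)=\max_{[0,x]}|u'|$. If $u'=O(x)$, then*
$$u'(x)+3u'(z(x))-\frac{4u(x)}x=\frac{4J_f(x)}x+O(xU(x)), \tag{3.6}$$
*where $z$ belongs to $f$. Suppose in addition that $u'=o(x)$, that $f$ satisfies (3.5), and that $f$ has order $p>3$. Then:*

(1) *the limit $c=\lim_{x\to0}u(x)/x^3$ exists and is finite;*

(2) *if $c=0$, then $u'=O(x^{p-1})$;*

(3) *if $c=0$ and $f$ is exact, then $u=0$ near $0$.*

*Proof* By (1.2), $J_f(x)/x$ is a smooth function of $f'(x)$, $f(x)/x$ and $f'(z)$. Its gradient at $(1,1,1)$ is $(\frac14,-1,\frac34)$, and the three arguments are $1+O(x)$ for both $f$ and $f_0$. The point $z_0$ belonging to $f_0$ satisfies $z-z_0=O(xU)$. So $f'(z)-f_0'(z_0)=u'(z)+O(xU)$, and the mean value theorem gives (3.6).

Under the additional hypotheses,
$$z(x)=x/3+O(x^2),\qquad z'=\frac13+\frac{2ff''}{3f'^2}=\frac13+O(x^{1/3})\ \text{ a.e.}$$
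In particular, the iterates of $z$ satisfy $z^{\circ k}(x)\le C3^{-k}x$.

Assume that $u'=O(x^{q-1})$ with $2\le q<p$, and that $q'=\min\{p,q+0.3\}$ is not $3$. Then
$$\int_0^xu'(z(t))\,dt=3u(z(x))+O(x^{q+1/3})=3u(x/3)+O(x^{q+1/3}).$$
Put $G(x)=\int_0^xu(t)\,dt/t$. Integration of (3.6) gives
$$4LG(x)=u(x)+9u(x/3)-4G(x)=O(x^{q'}).$$
By Lemma 3.3, $u=xG'=cx^3+O(x^{q'})$ for some $c$.

If $q'<3$ or $c=0$, then (3.6) shows that $u'(x)+3u'(z(x))=O(x^{q'-1})$. Iterating this relation, we get
$$|u'(x)|\le C\sum_{k<n}3^k(3^{-k}x)^{q'-1}+3^n|u'(z^{\circ n}(x))| .$$
The last term tends to zero because $u'=o(x)$, and the sum converges because $q'>2$. So $u'=O(x^{q'-1})$.

Starting from $q=2$, we reach $q=2.9$. The next step proves (1). If $c=0$, the steps continue up to $p$, which proves (2).

In case (3), part (2) applies with $p=8$. So $B=\sup_{(0,\delta]}|u'(x)|/x^7$ is finite. Since $z(x)\le x/2$, formula (3.6) gives $B\le(\frac3{128}+\frac12+C\delta)B$. Hence $B=0$ for small $\delta$. □

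We can now prove the main results on the line.

**Theorem 3.6** *Let $f\in C^1[0,\delta]$ satisfy $f'(x)=1+2ax+o(x)$.*

(1) *If $f$ is exact, then $f=f_{a,b}$ near $0$ for some $b$.*

(2) *Let $f'$ be Lipschitz and $p>3$ be real. Then $f$ has order $p$ if and only if $f'-f_{a,b}'=O(x^{p-1})$ for some $b$.*

*Proof* Condition (3.5) holds by Lemma 3.4 in case (1), and by hypothesis in case (2). Apply Proposition 3.5 with $f_0=f_{a,0}$, and let $b$ be the resulting limit. Then apply it again with $f_0=f_{a,b}$, for which the limit is zero. This proves (1) and the necessity in (2). Sufficiency follows from (3.6). □

**Theorem 3.7** *Let $\mathcal E$ be the set of exact germs on $[0,\delta]$ that have a Lipschitz derivative.*

(1) *Every $f\in\mathcal E$ has a unique profile $V$ such that*
$$f'(x)=1+x\,(2V+V')(\log x)+o(x). \tag{3.7}$$

(2) *If $f,f_0\in\mathcal E$ have the same profile, then $(f-f_0)/x^3$ has a finite limit at $0$. This limit is zero only if $f=f_0$.*

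(3) *Let $V$ be a profile with finitely many terms. The members of $\mathcal E$ with this profile form a family $f_b$, $b\in\mathbb R$, with*
$$f_b(x)=x+x^2V(\log x)+O(x^3),\qquad f_b-f_0=bx^3+O(x^4).$$
*If $V$ is not constant, none of them is twice differentiable at $0$.*

*Proof* (1) Put $u=f-x$. Since $u'(z)-u'(x/3)=O(x^2)$, formula (3.6) with $f_0(x)=x$ gives $Lu=O(x^3)$. So $h=O(e^{-t})$. Also, $v$, $v'$ and $v''$ are bounded, the last almost everywhere.

By (3.2), for $k\ge1$ the function $W_k$ is the right-hand side of (3.4) plus a sinusoid $y_k$ of frequency $\omega_k$. Let $a_k$ be its amplitude. We have
$$\int_0^\ell\bigl(v''(t+r)-v''(t-r)\bigr)\varphi_k(r)\,dr=W_k''(t)=-\omega_k^2y_k(t)+o(1).$$
Apply Bessel's inequality to finitely many $k$, and take the mean over $t$. This gives $\sum\omega_k^4a_k^2<\infty$.

The function $W$ associated with $\cos(\omega_kt+\theta)$ is $-2\sin(\omega_kt+\theta)\sin\omega_kr$. Hence there is a profile $\tilde v$ whose coefficients $W_k$ are $y_k$ for $k\ge1$, and zero for $k=0$. By Lemma 3.2, $\tilde v$ has $h=0$. Replace $v$ by $v-\tilde v$.

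Now (3.4) holds for all $k\ge1$. The function $W_0$ is a bounded solution of (3.2), so it tends to zero. Thus $\|W(t,\cdot)\|_2\to0$. Since $v'$ is uniformly continuous, it follows that $2v'(t)=\partial_rW(t,0)\to0$.

The bracket in (3.3) therefore equals $(2-4\ell)v(t)+o(1)$. It converges, because $h$ is integrable. As $2\ell\ne1$, the function $v$ has a limit $v_0$. This proves (3.7) with $V(t)=v_0+\tilde v(-t)$. The numbers $(2+i\omega_k)v_k$ are mean values of $(2V+V')(t)e^{-i\omega_kt}$ as $t\to-\infty$, so $V$ is unique.

(2) By (3.7), $f'-f_0'=o(x)$. Apply Proposition 3.5.

(3) Let $\Omega$ be the largest frequency in $V$. We repeat the proof of Theorem 2.3 with series
$$u=\sum c_sx^s,\qquad s=1+n+i\beta,\quad n=1,2,\dots,\quad|\beta|\le\Omega n,$$
which have finitely many terms of each degree $\operatorname{Re}s$. We use
$$\|u\|_\rho=\sum|c_s|\rho^{\operatorname{Re}s},\qquad |u|_\rho=\sum|s||c_s|\rho^{\operatorname{Re}s-1}.$$
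The exponents $\nu=n+i\beta$ of $u'$ and $u/x$ are closed under addition, and $|\nu|\le(1+\Omega)n$.

In Lemma 2.2, only (2.4) needs a new proof. Write $z=\frac x3(1+y)$. For small $\|y\|_\rho$, the binomial series gives
$$\|z^\nu-(x/3)^\nu\|_\rho\le\rho^n3^{-n}\bigl((1-\|y\|_\rho)^{-(1+\Omega)n}-1\bigr)\le C_\Omega\,\rho^n\|y\|_\rho .$$
So Lemma 2.2 holds with constants depending on $\Omega$.

Take $u_2=x^2V(\log x)$. Then $Lu_2=0$ by Lemma 3.2. In degree three there is a possible obstruction, since $\chi(3)=0$. We show that it vanishes.

Put $\Delta=u_2'-u_2/x$. For $f=x+u_2$, using $Lu_2=0$, we find up to $O(x^3)$ that
$$\frac f{xf'}=1-\Delta+u_2'\Delta,\qquad A=2\Delta-2u_2'\Delta-x\Delta\,u_2''(x/3),$$
and hence
$$\frac{J_f}x=\tfrac12x\Delta\,u_2''(x/3)-\Delta^2 .$$
If $\chi(s)=0$, then $s3^{2-s}=4-s$. Applied to each term of $u_2$, this gives $xu_2''(x/3)=3\Delta-x\Delta'$. Now $\Delta=xD(\log x)$ with $D=V+V'$. Therefore the part of degree three of $\mathcal N(u_2)$ is
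$$-\tfrac14x^3\,(D^2)'(\log x).$$
The derivative of a trigonometric polynomial has no constant term, so only exponents $3+i\beta$ with $\beta\ne0$ occur. At these, $\chi\ne0$. We can thus solve for $u_3$, with an arbitrary real coefficient $b$ of $x^3$.

For $\operatorname{Re}s\ge4$ we have $|\chi(s)/s|\ge\frac29-1/|s|$, and $\chi$ has no zeros there. So $|s|\le C|\chi(s)|$ on this half-plane. The recursion (2.5) with $\Phi=0$ and its convergence proof now apply, with $C$ in place of $36$.

The sum $f_b$ is real, because the recursion commutes with conjugation. Termwise differentiation shows that $f_b''$ is bounded near $0$ and that (3.7) holds. By (2), there are no other members with this profile. If $V$ is not constant, then $2V+V'$ has no limit at $-\infty$, so $f_b''(0)$ does not exist. □

We return to Banach spaces.

**Theorem 3.8** *Let $F$ be twice differentiable near $0$ and satisfy (2.3), and let $3<p\le4$. Then $F$ has order $p$ if and only if there is a map $C:\mathcal X\to\mathcal X$, with $C(tx)=t^3C(x)$ for $t>0$, such that*
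$$F'(x)x=x+F''(0)(x,x)+3C(x)+O(\|x\|^p). \tag{3.8}$$

*Proof* By Lemma 2.1, order $p$ is equivalent to $Lr=O(\|x\|^p)$. Condition (3.8) says that $r'(x)x=3C(x)+O(\|x\|^p)$.

If (3.8) holds, integration along rays gives $r=C+O(\|x\|^p)$. Hence
$$Lr=(\tfrac34+\tfrac14-1)C+O(\|x\|^p)=O(\|x\|^p).$$

Conversely, let $\|Lr(x)\|\le K\|x\|^p$ for $\|x\|\le\delta$. For a unit vector $e$ and a unit functional $\psi$, apply Lemma 3.3 to $t\mapsto\psi(r(te))$. The bound is uniform in $e$ and $\psi$, so
$$\|t^{-2}r'(te)e-s^{-2}r'(se)e\|\le C_pK(t^{p-3}+s^{p-3}).$$
Thus $t^{-2}r'(te)e$ has a limit $3C(e)$ as $t\to0$. Letting $s\to0$ and extending $C$ homogeneously, we obtain (3.8). □

**Example 3.9** (1) For $f=x+ax^2+bx^3+cx^4$, expansion of (1.2) gives $J_f=(5a^3-ab+c/9)x^4+O(x^5)$. Hence
$$f_{a,b}=x+ax^2+bx^3+9a(b-5a^2)x^4+\cdots .$$
Table 1 shows the first truncations of $f_{0,1}$.

**Table 1** Truncations of the exact function $f_{0,1}$

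| $f(x)$ | $J_f(x)$ |
|---|---|
| $x+x^3$ | $-2x^5+O(x^7)$ |
| $x+x^3+\frac{27}4x^5$ | $-26x^7+O(x^9)$ |
| $x+x^3+\frac{27}4x^5+\frac{3159}{92}x^7$ | $O(x^9)$ |

(2) We have $\omega_1\approx8.14$. By Theorem 3.7, some function $x+x^2\cos(\omega_1\log x)+O(x^3)$ with Lipschitz derivative is exact. Its odd extension is exact on both sides of $0$. If $\omega>0$ is not one of the $\omega_k$, then $x+x^2\cos(\omega\log x)$ has order two and no more, by (3.6) and Lemma 3.2.

(3) In a Hilbert space, let $F(x)=x+\|x\|^3e$ with $e\neq0$. Then $F'''(0)$ does not exist, so the hypotheses of [3] fail, but Theorem 3.8 gives order four. The function $x+x^3\sin\log|x|$ has a Lipschitz second derivative but violates (3.8), and its order is exactly three.

**Remarks 3.10** (1) Except in Proposition 2.4 and Example 3.9(1), we used only that the weight $1+\frac12A+\frac12A^2$ is analytic and has these first three coefficients. So all four theorems also hold, with other constants and other exact functions, for Jarratt's original weight $(1-A/2)/(1-A)$.

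(2) We have not determined which profiles with infinitely many terms occur in Theorem 3.7. We also do not know whether every exact $C^\infty$ operator is analytic in dimension two or more.

## 4 Conclusions

The analytic operators that (JM) solves in one step are parametrized by their second and third derivatives at the solution. On the line, they account, on each side, for all exact $C^1$ functions that are twice differentiable at the solution. Under a Lipschitz condition alone there are infinitely many further parameters, and an exact function is determined by its profile and one real number. Under (2.3), a single expansion along rays is necessary and sufficient for order four.
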